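# Approaching the Minimum Variance to Any Order in Regenerative Simulations of Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimators that average a cycle function of polynomial growth over $m$ regenerative cycles of an irreducible finite Markov chain. For each $r\ge1$ we construct an estimator that has exactly the mean of the standard one, and whose variance exceeds the smallest possible for that mean by $O(m^{-2r-1})$. The bound holds for every $m$, with a constant polynomial in the largest mean hitting time. A randomized version never has larger variance than the permuted estimator of Calvin and Nakayama with a prescribed second state. For fixed $r$, the estimators of a fixed integer moment of a cycle reward and of the time-average variance take one pass, at a cost polynomial in the number of states. Computing the exact minimizer is #P-hard, even for the second moment of the cycle length.

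## 1 INTRODUCTION

A regenerative simulation of a Markov chain cuts the sample path at the visits to one state $v$ and averages over the resulting independent cycles (Crane and Iglehart 1975). Calvin and Nakayama (1997, 1998a) showed that averaging also over permutations of the cycles of a second state $w$ keeps the mean and cannot increase the variance. They computed this average for the second moment of a cycle reward and for the time-average variance.

Calvin and Nakayama (1998b, 2000) extended the method to more regeneration sequences. For finite chains, Calvin, Glynn, and Nakayama (1999) proved that it leads to the minimum variance unbiased estimator. This optimum is a conditional expectation given the transition counts; see also Grünewälder and Obermayer (2011). A cheaper way to use all states is to evaluate the performance measure under the empirical transition matrix, as in the semi-regenerative method (Calvin, Glynn, and Nakayama 2006). That estimator is biased in general (Calvin and Nakayama 2002). For second moments, Bouzebda and Trevezas (2027) express its difference from the optimum as a sum over closed paths.

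In this paper we correct the plug-in estimator so that it has exactly the standard mean, and then iterate the correction. We treat irreducible finite chains and cycle functions of polynomial growth, which include both examples of Calvin and Nakayama (1997). The variance of their estimator can exceed the minimum by order $1/m$ for every $w$. After $r$ corrections our excess is $O(m^{-2r-1})$, uniformly over chains with bounded mean hitting times (Theorem 1). A randomized version removes at least a quarter of the excess of any given permuted estimator, for every chain and every $m$ (Theorem 2).

The basic operation is to exchange the continuations of two cycles at a common state. Bouzebda and Trevezas (2027) use it for additive rewards, and we apply it to the martingale increments of an arbitrary cycle function. Our variance bound follows the exchangeable-pair method of Stein (1986). The iteration resembles iterated bootstrap bias correction (Hall and Martin 1988), but here each step keeps the mean and raises the order of the excess variance.

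Section 2 constructs the estimators and proves the variance bounds. Section 3 treats the time-average variance. Section 4 gives the cost of the estimators and shows that the exact optimum is #P-hard to compute. Section 5 works out two examples.

## 2 THE NEW ESTIMATORS

Let $X$ be an irreducible Markov chain on a set $S$ of $s$ states, with transition matrix $P$ and $X_0=v$. Aperiodicity is not needed. Put
$$\Lambda=\max_{x,y}E_x\min\{n\ge1:X_n=y\}.$$
Some state has stationary probability at most $1/s$, so $s\le\Lambda$.

A *cycle* is a word $\gamma=x_0\cdots x_\tau$ of length $\tau=\tau(\gamma)\ge1$ in which $v$ occurs exactly at the two ends. We simulate $m$ cycles $\gamma_k=x^k_0\cdots x^k_{\tau_k}$, of total length $t$. Let $N_{xy}$ count their transitions from $x$ to $y$. Let $d_x=\sum_yN_{xy}=\sum_yN_{yx}$, and let $d$ be the smallest positive $d_x$. Thus $d\le d_v=m$.

For a cycle function $h$ write $\bar h=m^{-1}\sum_kh(\gamma_k)$. The standard estimator is $\hat\alpha=\bar h$. We allow $h$ to depend on $N$, and we assume throughout that
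$$|h(\gamma)|\le K\tau(\gamma)^p\tag{1}$$
for a constant $K$ and an integer $p\ge0$.

**Example 1** For $g:S\to\mathbb R$ let $Y(g;\gamma)=\sum_{i<\tau}g(x_i)$. With $h=Y(g;\cdot)^p$, the estimator $\hat\alpha$ is unbiased for the $p$th moment of the cycle reward.

**Example 2** For $f:S\to\mathbb R$ let $\hat\mu=\sum_xd_xf(x)/t$ and $h=(m/t)Y(f-\hat\mu;\cdot)^2$. Then $\hat\alpha$ is the standard estimator $\hat\sigma^2$ of the time-average variance. Condition (1) holds with $p=2$ and $K=(\max f-\min f)^2$.

Given $N$, the sample path is uniform on the set $\Omega(N)$ of $m$-tuples of cycles with counts $N$. Put $\alpha^*=E[\hat\alpha\mid N]$. Call a square-integrable estimator $\beta$ *equivalent* to $\hat\alpha$ if $E[\beta\mid N]=\alpha^*$. Such an estimator has the mean of $\hat\alpha$, and its *excess variance* is
$$\Delta(\beta)=\operatorname{Var}\beta-\operatorname{Var}\alpha^*=E\operatorname{Var}(\beta\mid N).$$
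The permuted estimator $\alpha^w$, which averages $\hat\alpha$ over all permutations of the $w$-cycles, is equivalent to $\hat\alpha$. This is because a uniform permutation preserves both $N$ and the law of the path (Calvin and Nakayama 1997, 1998a).

We recall why $\alpha^*$ is optimal. Suppose that $\beta$ has the mean of $\hat\alpha$ under every transition matrix with the support of $P$. Choose weights $0<u_{xy}\le P_{xy}$ on this support. For $x\ne v$ let $z(x)$ be the total weight of the paths from $x$ stopped at $v$, and put $z(v)=1$. The chain with rows proportional to $u_{xy}z(y)$ gives each cycle a probability proportional to its weight. Hence the absolutely convergent power series
$$\sum_NE[\beta-\hat\alpha\mid N]\,|\Omega(N)|\prod_{x,y} u_{xy}^{N_{xy}}$$
vanishes on an open set. So $\beta$ is equivalent to $\hat\alpha$, and $\operatorname{Var}\beta\ge\operatorname{Var}\alpha^*$.

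We now construct the estimators. The *fitted chain* has transition probabilities $N_{xy}/d_x$ on the visited states. It is irreducible, with stationary law $d_x/t$. Let $\hat E$ denote expectation over one of its cycles. For an initial segment $\eta$ of such a cycle, let $H_h(\eta)$ be the expected value of $h$ when the fitted chain completes $\eta$. In particular $H_h(v)=\hat Eh$, and $H_h(\gamma)=h(\gamma)$ for a complete cycle. On the cycles of the fitted chain define
$$(Th)(\gamma)=\sum_{\substack{0\le i,j<\tau\\x_i=x_j}}\frac{H_h(x_0\cdots x_ix_{i+1})-H_h(x_0\cdots x_ix_{j+1})}{d_{x_i}}.\tag{2}$$
Only repeated visits within a cycle contribute. The estimator of order $r$ is
$$\tilde\alpha_r=\sum_{j=0}^{r-1}\hat E[T^jh]+\frac1m\sum_{k=1}^m(T^rh)(\gamma_k).\tag{3}$$
Thus $\tilde\alpha_0=\hat\alpha$, and $\tilde\alpha_1$ is the plug-in estimator $\hat Eh$ plus a correction.

**Theorem 1** *Assume (1) and let $r\ge1$. For every irreducible finite chain and every $m\ge1$, the estimator $\tilde\alpha_r$ is equivalent to $\hat\alpha$, so that $E\tilde\alpha_r=E\hat\alpha$. Moreover,*
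$$0\le\operatorname{Var}\tilde\alpha_r-\operatorname{Var}\alpha^*\le C_{p,r}K^2\Lambda^{4p+1}\left(\frac{\Lambda^5}{m}\right)^{2r+1},\tag{4}$$
*where $C_{p,r}$ depends only on $p$ and $r$.*

Section 5 shows that the exponent of $m$ is exact for these estimators. We have not optimized the powers of $\Lambda$.

The proof uses Kac's moment inequality. If a stopping time $\zeta$ satisfies $E[\zeta-n\mid\mathcal F_n]\le L$ on $\{\zeta>n\}$ for all $n$, then
$$E\zeta^q\le q!\,L^q.\tag{5}$$
To see this, bound $\zeta^q$ by $q!$ times the number of tuples $0\le i_1\le\dots\le i_q<\zeta$, and condition successively.

Let $\lambda$ be the largest mean time that the fitted chain needs to reach $v$ in at least one step. For an integer $a\ge0$ and a function $G$ on its cycles, put
$$\|G\|_a=\sup_\gamma|G(\gamma)|/(\tau(\gamma)+\lambda)^a.$$
By (5) and Minkowski's inequality, for $i<\tau$ and $N_{x_iy}>0$,
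$$|H_G(x_0\cdots x_iy)|\le(a+1)^a\|G\|_a(\tau+\lambda)^a,\qquad|\hat EG|\le(a+1)^a\|G\|_a\lambda^a.\tag{6}$$
The sum (2) has at most $\tau^2$ terms, so $\|TG\|_{a+2}\le2(a+1)^a\|G\|_a/d$. Therefore
$$\|T^rh\|_{p+2r}\le K_r:=K\,(2/d)^r\prod_{j=0}^{r-1}(p+2j+1)^{p+2j}.\tag{7}$$

**Lemma 1** *If $G$, which may depend on $N$, has $\|G\|_a<\infty$, then*
$$E[\bar G\mid N]=\hat EG+E[\overline{TG}\mid N]\tag{8}$$
*and*
$$\operatorname{Var}(\bar G\mid N)\le\frac{C_a\|G\|_a^2}{d}\,E[(\tau_1+\lambda)^{2a+2}\mid N].\tag{9}$$

*Proof.* Fix $N$. A *position* is a pair $(k,i)$ with $0\le i<\tau_k$. Let $x=x^k_i$ and $\eta=x^k_0\cdots x^k_i$. There are $d_x$ positions $(l,j)$ with $x^l_j=x$, and $H_G(\eta)$ is the average of $H_G(\eta x^l_{j+1})$ over them. For $\sigma=(k,i,l,j)$ put
$$c_\sigma=\big[H_G(\eta x^k_{i+1})-H_G(\eta x^l_{j+1})\big]/d_x.$$
Summing over $(l,j)$ gives $H_G(\eta x^k_{i+1})-H_G(\eta)$, and summing further over $i$ gives $G(\gamma_k)-\hat EG$. The terms with $l=k$ add up to $(TG)(\gamma_k)$. Hence
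$$\bar G-\hat EG=\overline{TG}+R,\qquad R=\frac1m\sum_{\sigma:\,k\ne l}c_\sigma.$$

For $k\ne l$, exchange the part of $\gamma_k$ after position $i$ with the part of $\gamma_l$ after position $j$. This is an involution on the pairs consisting of a path in $\Omega(N)$ and one of its quadruples $\sigma$ with $k\ne l$. It keeps $\eta$ and interchanges the two successors, so it changes the sign of $c_\sigma$. For any function $Z$ of the path, let $Z^\sigma$ be its value after the exchange. Since the path is uniform,
$$E[RZ\mid N]=\frac1{2m}E\Big[\sum_{\sigma:\,k\ne l}c_\sigma(Z-Z^\sigma)\Bigm|N\Big].\tag{10}$$
Taking $Z=1$ proves (8).

For (9), assume $\|G\|_a=1$, and put $Z=\bar G-\hat EG$ and $b_k=\tau_k+\lambda$. The constants $C$ below depend only on $a$. By (6) and Hölder's inequality,
$$|Z\,\overline{TG}|\le\frac Cd\Big(\frac1m\sum_kb_k^a\Big)\Big(\frac1m\sum_kb_k^{a+2}\Big)\le\frac C{dm}\sum_kb_k^{2a+2}.$$
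An exchange alters two cycles and preserves the sum of their lengths. Thus $|Z-Z^\sigma|\le4(b_k+b_l)^a/m$, and
$$|c_\sigma(Z-Z^\sigma)|\le C(b_k^{2a}+b_l^{2a})/(md_x).$$
A position at state $x$ occurs in at most $2d_x$ quadruples, and the cycles are exchangeable given $N$. So (10) is at most $Cm^{-1}E[b_1^{2a+1}\mid N]$. Now (9) follows from $d\le m$ and
$$\operatorname{Var}(\bar G\mid N)\le E[Z^2\mid N]=E[Z\,\overline{TG}+ZR\mid N].\qquad\square$$

**Lemma 2** *Let $\kappa_x$ be the number of cycles that visit $x$, and let $\rho=\max\{t/\kappa_x:\kappa_x>0\}$. Then $d\ge m/\rho$, $\lambda\le\rho^2$, and $E\rho^q\le C_q\Lambda^{q+1}$ for every integer $q\ge1$.*

*Proof.* The first claim follows from $d_x\ge\kappa_x$ and $t\ge m$.

The fitted mean return time to $v$ is $t/m\le\rho\le\rho^2$. Fix a visited state $x\ne v$, and let $\hat a_x$ be the probability that a fitted cycle visits $x$. By Wald's identity, the fitted mean time to go from $v$ to $x$ and back is $t/(m\hat a_x)$. Let $\psi(y)$ be the fitted probability of reaching $v$ before $x$ from $y$, with $\psi(v)=1$ and $\psi(x)=0$. This function is harmonic elsewhere, and $N$ has equal row and column sums. This gives the usual energy identity
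$$m\hat a_x=\sum_{y,z}N_{yz}\psi(y)(\psi(y)-\psi(z))=\frac12\sum_{y,z}N_{yz}(\psi(y)-\psi(z))^2.$$
Along a cycle that visits $x$, the total variation of $\psi$ is at least 2. Two applications of the Cauchy–Schwarz inequality give
$$m\hat a_x\ge\sum_{k:\,\gamma_k\text{ visits }x}\frac2{\tau_k}\ge\frac{2\kappa_x^2}t.$$
Hence $\lambda\le\rho^2$.

Finally, let $a_x$ be the true probability that a cycle visits $x$. Wald's identity gives $E\tau_1/a_x\le2\Lambda$, and (5) gives $Et^q\le q!(\Lambda+mE\tau_1)^q$. Since $\kappa_x$ is binomial,
$$E(1+\kappa_x)^{-q}\le q!\,E\frac1{(\kappa_x+1)\cdots(\kappa_x+q)}\le\frac{q!}{(ma_x)^q}.$$
Using these two bounds with $2q$ in place of $q$, we obtain
$$E[(t/\kappa_x)^q;\kappa_x>0]\le C_q\Big(\frac{\Lambda+mE\tau_1}{\max(1,ma_x)}\Big)^q\le C_q(3\Lambda)^q.$$
Sum over the $s\le\Lambda$ states. $\square$

*Proof of Theorem 1.* By (6), (7) and Lemma 2, every term in (3) has finite moments of all orders. Equation (8) with $G=T^jh$ says that $E[\tilde\alpha_j-\tilde\alpha_{j+1}\mid N]=0$. This proves equivalence.

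The first sum in (3) is a function of $N$. Apply (9) to $G=T^rh$ with $a=p+2r$, and use (7) and Lemma 2:
$$\Delta(\tilde\alpha_r)\le CK^2E\frac{(\tau_1+\lambda)^{2p+4r+2}}{d^{2r+1}}\le\frac{CK^2}{m^{2r+1}}E(\tau_1+\rho)^{4p+10r+5}.$$
By (5) and Lemma 2, the last expectation is at most $C\Lambda^{4p+10r+6}$. $\square$

Theorem 1 does not say that $\tilde\alpha_r$ beats a given competitor when $m$ is small. We obtain that guarantee by a randomized choice between the two. With $a=p+2r$ and $\ell=\lfloor\sqrt{d/2}\rfloor$, define the following function of $N$:
$$U=K_r^2\Big[2\big((2a+1)\lambda\big)^{2a}+4(t+\lambda)^{2a}e^{-\ell/(2\lambda)}\Big].$$
Let $\beta$ be a function of the path that is equivalent to $\hat\alpha$, such as $\alpha^w$. Put $J=8r$. Draw $2J+1$ further paths independently and uniformly from $\Omega(N)$, and let $\beta_0,\dots,\beta_{2J}$ be the values of $\beta$ on them. Set
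$$W=\frac1{2J}\sum_{j=1}^J(\beta_{2j-1}-\beta_{2j})^2,\qquad
\check\alpha_r=\begin{cases}\tilde\alpha_r&\text{if }W>4U,\\(\beta+\beta_0)/2&\text{otherwise.}\end{cases}$$

**Theorem 2** *Assume (1) and let $r\ge1$.*

*(a) For every irreducible finite chain and every $m$, the estimator $\check\alpha_r$ is equivalent to $\hat\alpha$, and $\Delta(\check\alpha_r)\le\frac34\Delta(\beta)$. In particular, $\operatorname{Var}\check\alpha_r<\operatorname{Var}\beta$ unless $\beta=\alpha^*$ almost surely.*

*(b) Fix the chain and let $m\to\infty$. Suppose that*
$$\beta=\bar\varphi+\varepsilon_m,\qquad E|\varepsilon_m|^q=O(m^{-q})\ \text{ for all }q\ge1,\tag{11}$$
*where $\varphi$ is a fixed nonrandom cycle function of polynomial growth. Then $\Delta(\check\alpha_r)=O(m^{-2r-1})$, unless $\Delta(\beta)$ is already $O(m^{-2})$.*

*Proof.* We first show that $\operatorname{Var}(\tilde\alpha_r\mid N)\le U$. Give the observed transitions distinct labels, and list the departures from each state in their order of use. The BEST theorem (van Aardenne-Ehrenfest and de Bruijn 1951) puts the labelled paths in bijection with the families of lists whose last entries, at the visited states other than $v$, form a tree directed toward $v$. Given this tree, the other entries are in independent uniform orders.

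During the first $\ell<d$ steps, each departure from $x$ is therefore uniform among at least $d_x-\ell$ labels, of which at most $N_{xy}$ lead to $y$. So, given $N$, an initial word of at most $\ell$ steps has at most $(1-\ell/d)^{-\ell}\le2$ times its fitted probability. By (5), $\hat Ee^{\tau/(2\lambda)}\le2$. It follows that
$$E[(\tau_1+\lambda)^{2a};\tau_1\le\ell\mid N]\le2((2a+1)\lambda)^{2a},\qquad\Pr(\tau_1>\ell\mid N)\le4e^{-\ell/(2\lambda)}.$$
Jensen's inequality and (7) now give
$$\operatorname{Var}(\tilde\alpha_r\mid N)\le E[(T^rh)(\gamma_1)^2\mid N]\le U.$$

(a) Put $V=\operatorname{Var}(\beta\mid N)=E[W\mid N]$. Given $N$, the variable $W$ is independent of the two alternatives, and both have mean $\alpha^*$. Thus $\check\alpha_r$ is equivalent to $\hat\alpha$, and
$$\operatorname{Var}(\check\alpha_r\mid N)=\Pr(W>4U\mid N)\operatorname{Var}(\tilde\alpha_r\mid N)+\Pr(W\le4U\mid N)\,V/2.\tag{12}$$
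The first term is at most $V/4$ by Markov's inequality, and the second is at most $V/2$.

(b) If $\bar\varphi$ is a function of $N$ for every $m$, then $\Delta(\beta)\le E\varepsilon_m^2=O(m^{-2})$. Otherwise, for some $n$, there are two $n$-tuples of cycles with the same counts and positive probability whose sums of $\varphi$ differ by some $\delta\ne0$. Their probabilities are equal.

Form $\lfloor m/n\rfloor$ consecutive blocks of $n$ cycles, and call a block *active* if it is one of these two tuples. Let $M$ be the number of active blocks. Call an event *negligible* if its probability is $O(m^{-q})$ for all $q$. For small $c>0$, the event
$$B=\{M<cm\}\cup\{|\varepsilon_m|>m^{-3/4}\}$$
is negligible.

Condition on the set of active blocks and on all cycles outside them. This determines $N$, and $m\bar\varphi$ becomes a constant plus $\delta$ times a binomial$(M,\frac12)$ variable. When $M\ge cm$, the conditional probability that $\bar\varphi$ falls in a given interval of length $4m^{-3/4}$ is $O(m^{-1/4})$. Consequently,
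$$\Pr(|\beta_1-\beta_2|\le m^{-3/4}\mid N)\le Cm^{-1/4}+\Pr(B\mid N).\tag{13}$$

For each $\epsilon>0$, Lemma 2 shows that $\rho\le m^\epsilon$ outside a negligible event. There $\lambda\le m^{2\epsilon}$, $d\ge m^{1-\epsilon}$ and $t\le m^{1+\epsilon}$. For small $\epsilon$ and large $m$ this gives $U\le m^{-7/4}$, so $W\le4U$ forces all $J$ differences in $W$ to have absolute value at most $m^{-3/4}$. These differences are independent given $N$. Also, $EV^2\le E(\beta-E\bar\varphi)^4=O(m^{-2})$. By (13), with the Cauchy–Schwarz inequality on the negligible events,
$$E[V;W\le4U]=O(m^{-1-J/4})=O(m^{-2r-1}).$$
Combine this with (12) and Theorem 1. $\square$

For the second moment, $\tilde\alpha_1$ has a short explicit form. Let $u(v)=0$, and at the other visited states let $u$ solve
$$d_xu(x)-\sum_yN_{xy}u(y)=d_xg(x).\tag{14}$$
Thus $u(x)$ is the fitted mean reward from $x$ until $v$ is reached. In cycle $k$, let $A^k_i=\sum_{j\le i}g(x^k_j)$ be the running reward. Let $n^k_{xy}$ be the number of $i$ with $(x^k_i,x^k_{i+1})=(x,y)$, and let $D^k_{xy}$ be the sum of $A^k_i$ over those $i$. Write $n^k_x$ and $D^k_x$ for their sums over $y$, and put
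$$B_{xy}(g)=\sum_{k=1}^m\big(n^k_xD^k_{xy}-n^k_{xy}D^k_x\big).$$

**Theorem 3** *In Example 1 with $p=2$,*
$$\tilde\alpha_1=\frac1m\Big[\sum_xd_xg(x)^2+2\sum_{x,y}\Big(N_{xy}g(x)+\frac{B_{xy}(g)}{d_x}\Big)u(y)\Big],\tag{15}$$
*where the sums run over the visited states. This estimator is unbiased, and its variance is within $O(m^{-3})$ of the minimum over unbiased estimators.*

*Proof.* A fitted cycle makes on average $N_{xy}/m$ transitions from $x$ to $y$. Expanding the square of its reward gives
$$m\hat Eh=\sum_xd_xg(x)^2+2\sum_{x,y}N_{xy}g(x)u(y).$$
Next, $H_h(x_0\cdots x_iy)=A_i^2+2A_iu(y)+u_2(y)$, where $u_2(y)$ is the fitted second moment of the remaining reward. In (2) the terms $A_i^2$ cancel directly, and the terms $u_2$ cancel by symmetry in $i$ and $j$. What remains is
$$(Th)(\gamma_k)=2\sum_{x,y}(n^k_xD^k_{xy}-n^k_{xy}D^k_x)\,u(y)/d_x.\tag{16}$$
This proves (15), and Theorem 1 gives the rest. $\square$

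## 3 ESTIMATING THE REGENERATIVE VARIANCE

In Example 2 both $\hat\mu$ and $t$ are functions of $N$, so the calculation in Theorem 3 applies. Let $u$ solve (14) with $g=f-\hat\mu$. Since $B_{xy}(g)$ is linear in $g$, the estimator of order one is
$$\tilde\sigma_1^2=\frac1t\Big[\sum_xd_xg(x)^2+2\sum_{x,y}\Big(N_{xy}g(x)+\frac{B_{xy}(f)-\hat\mu B_{xy}(1)}{d_x}\Big)u(y)\Big].\tag{17}$$
It has the same bias as $\hat\sigma^2$. By Theorem 1, its mean squared error is within $O(m^{-3})$ of the smallest possible for that bias.

Both parts of Theorem 2 apply to the explicit estimators of Calvin and Nakayama (1997).

**Corollary 1** *In Example 1 with $p=2$, or in Example 2, take $\beta=\alpha^w$ for any $w\ne v$. Then $E\check\alpha_r=E\hat\alpha$ and*
$$\operatorname{Var}\check\alpha_r\le\operatorname{Var}\alpha^w\le\operatorname{Var}\hat\alpha$$
*for all $m$. For a fixed chain, $\Delta(\check\alpha_r)$ is always $O(m^{-2})$. It is $O(m^{-2r-1})$ whenever $\Delta(\alpha^w)$ is not $O(m^{-2})$.*

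*Proof.* The second inequality is Theorem 1 of Calvin and Nakayama (1997). It remains to check (11).

Cut the path at its visits to $v$ and $w$. Let $Q$ be the sum of the squared rewards of all pieces. Let $Y_{vw}$, $Y_{wv}$ and $Y_{ww}$ be the total rewards of the pieces with the indicated endpoints, and put $\kappa=\kappa_w$. For $\kappa\ge3$, Theorem 2 of Calvin and Nakayama (1997) gives, in Example 1,
$$m\alpha^w=Q+\frac{2(Y_{vw}Y_{wv}-R_1)}{\kappa-1}+\frac{2(Y_{vw}+Y_{wv})Y_{ww}}\kappa+\frac{2(Y_{ww}^2-R_2)}{\kappa+1}.$$
Here $R_1$ sums products of rewards over a matching of the $vw$ pieces with the $wv$ pieces, and $R_2$ sums the squared rewards of the $ww$ pieces. Thus $|R_1|,|R_2|\le Q$.

The quantities $Q$, $Y_{vw}$, $Y_{wv}$, $Y_{ww}$ and $\kappa$, divided by $m$, are averages of cycle functions of polynomial growth. Outside a negligible event they lie in a small neighborhood of their means, where
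$$\alpha^w=\frac Qm+\frac{2(Y_{vw}+Y_{ww})(Y_{wv}+Y_{ww})}{m\kappa}+O(1/m).$$
The main term is a smooth function of the averages, whose deviations are $O(m^{-1/2})$ in every $L^q$. Also $|\alpha^w|\le Ct^2$ on every path. Taylor's formula now gives (11).

In Example 2 we substitute $g=f-\hat\mu$ and divide by $t/m$. The main term is again a smooth function of finitely many such averages, and the same argument applies. $\square$

## 4 STORAGE AND COMPUTATIONAL COMPLEXITY

A cycle contributes to $B_{xy}$ only if it contains the transition $(x,y)$. So (15) and (17) need one pass, $O(s^2)$ accumulators and $O(t+s^3)$ arithmetic operations. Unlike that of the two-state estimator, the storage grows with the state space.

The extra paths in Theorem 2 can be generated from $N$ alone, by drawing the tree in the BEST theorem and shuffling the lists (Kandel et al. 1996). With the algorithm of Wilson (1996), the tree takes at most $s\lambda$ expected steps of the fitted chain. The rest takes $O(t)$ steps.

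**Theorem 4** *Fix $p$ and $r$. In Examples 1 and 2, $\tilde\alpha_r$ can be computed in one pass with $s^{O(p+r)}$ accumulators and $s^{O(p+r)}t$ arithmetic operations.*

*Proof.* For a sequence of transitions $\omega=e_1\cdots e_b$, let $[\omega](\gamma)$ count its occurrences as a subsequence of the transitions of $\gamma$. The empty sequence has count 1. The function $h$ is a linear combination of counts with $b\le p$.

Let $q(\omega;e)$ be the fitted mean count of $\omega$ in a path that starts with the transition $e$ and stops on reaching $v$. First-step analysis determines these numbers, and $\hat E[\omega]$, by induction on $b$, with one linear system of order at most $s$ for each $\omega$. Splitting an occurrence of $\omega$ at position $i$ in (2) gives
$$T[\omega]=\sum_{c=0}^{b-1}\sum_x\ \sum_{e,e'\text{ leaving }x}\frac{q(e_{c+1}\cdots e_b;e)-q(e_{c+1}\cdots e_b;e')}{d_x}\,[e_1\cdots e_ce]\,[e'].$$
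Each product on the right is a sum of counts of length at most $b+1$, according to where the occurrence of $e'$ falls. Hence the expansions of $h,Th,\dots,T^rh$ in counts of length at most $p+r$ can be found from $N$ in $s^{O(p+r)}$ operations.

The counts themselves are accumulated during the simulation. On reading a transition $e$, add the current value of $[\omega]$ to that of $[\omega e]$, for the longest $\omega$ first. At each return to $v$, add the counts to running totals and reset them. $\square$

Unless $\mathrm{FP}=\#\mathrm P$, no polynomial-time algorithm computes the optimum itself.

**Theorem 5** *Computing $\alpha^*$ exactly from a sample path, with the state space part of the input, is #P-hard under polynomial-time Turing reductions. This holds in Example 1 with $g\equiv1$ for each fixed $p\ge2$, and in Example 2 with $f$ taking values in $\{-1,0,1\}$.*

We use two known formulas. Let $L$ be the matrix $\operatorname{diag}(d_x)-N$ on the visited states other than $v$. The BEST and matrix-tree theorems give
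$$|\Omega(N)|=m!\,\det L\prod_{x\ne v}(d_x-1)!\Big/\prod_{x,y}N_{xy}!.\tag{18}$$
Next, let $n_e$ denote the number of occurrences of a transition $e$. Theorem 3.1 of Bouzebda and Trevezas (2027) gives
$$m\hat E[n_en_{e'}]-E\Big[\sum_kn_e(\gamma_k)n_{e'}(\gamma_k)\Bigm|N\Big]=2\sum_\eta\frac{n_e(\eta)n_{e'}(\eta)}{|\eta|}\frac{|\Omega(N-N(\eta))|}{|\Omega(N)|}.\tag{19}$$
The sum is over rooted closed walks $\eta$ avoiding $v$, with length $|\eta|\ge1$ and counts $N(\eta)$. Infeasible counts contribute zero.

*Proof of Theorem 5.* We reduce from counting the independent sets of a graph, which is #P-complete (Provan and Ball 1983). Let $\Gamma$ have vertices $1,\dots,n$ and $q\ge1$ edges, and let $i(\Gamma)$ be its number of independent sets. To distinguish them from regenerative cycles, we call simple directed cycles *circuits*.

We first build a digraph, using the switch of Fortune, Hopcroft, and Wyllie (1980). Take vertices $a_0,\dots,a_q$ and $b_0,\dots,b_q$. For the $j$th edge of $\Gamma$ and each sign $\epsilon$, add vertices $x_j^\epsilon,y_j^\epsilon,z_j^\epsilon$ and arcs
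$$a_j\to y_j^\epsilon\to x_j^\epsilon\to a_{j-1},\qquad b_{j-1}\to x_j^\epsilon\to z_j^{-\epsilon}\to b_j,\qquad z_j^\epsilon\to y_j^\epsilon.$$
Call the last arc a *port*, and assign the two ports of switch $j$ to the two ends of edge $j$.

Put $o_0=b_q$ and add vertices $o_1,\dots,o_n$. Join $o_{i-1}$ to $o_i$ by two branches of length $2\deg(i)+1$. The *selected* branch runs through all ports assigned to $i$, and each of its arcs into a port is doubled. The other branch uses new vertices. Finally, add the arcs $e=(a_0,b_0)$ and $e'=(o_n,a_q)$.

A circuit through $e$ and $e'$ consists of these arcs and two disjoint paths, $\mathcal A$ from $a_q$ to $a_0$ and $\mathcal B$ from $b_0$ to $o_n$. Suppose $a_{j-1}\in\mathcal A$ and $b_{j-1}\in\mathcal B$. For some sign, the predecessor of $a_{j-1}$ is $x_j^\epsilon$ and the successor of $b_{j-1}$ is $x_j^{-\epsilon}$. Disjointness forces $y_j^\epsilon\in\mathcal A$ and $z_j^\epsilon\in\mathcal B$, and then $a_j\in\mathcal A$ and $b_j\in\mathcal B$.

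By induction, the two paths cross every switch in one of two ways, each leaving exactly one port free. After $b_q$, the path $\mathcal B$ can only follow the branches, through free ports. So the selected branches that it uses form an independent set $I$. Put $k=\sum_{i\in I}\deg(i)$. Given $I$, there are $2^k$ choices of doubled arcs and $2^{q-k}$ choices for the unconstrained switches. There are therefore $2^qi(\Gamma)$ circuits through $e$ and $e'$, all of the same length.

Split each vertex into an entrance and an exit joined by an arc. Then subdivide every arc, keeping the names $e,e'$ for one half of each. The resulting digraph $D$ has no parallel arcs, and each vertex has indegree one or outdegree one. In particular, a closed walk without repeated arcs is a circuit.

Let $A$ be the adjacency matrix of $D$, and let $A_{\setminus C}$ be that matrix with the vertices of a circuit $C$ removed. The polynomial
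$$\Phi(\xi)=\sum_{C\ni e,e'}\det(\xi I-A_{\setminus C})$$
has leading coefficient $2^qi(\Gamma)$, and its degree is less than the order of $D$. By interpolation, it suffices to evaluate $\Phi$ at polynomially many consecutive integers $\xi$ exceeding all degrees in $D$.

For such a $\xi$, define $N$ as follows. Count each arc of $D$ once, and add a state $v$ with
$$N_{vx}=\xi-\operatorname{indeg}(x),\qquad N_{xv}=\xi-\operatorname{outdeg}(x).$$
These counts are balanced and connected, so a path realizing them can be constructed in polynomial time. We have $L=\xi I-A$. Only circuits of $D$ contribute to (19), and a circuit $C$ has $|C|$ rootings.

After $C$ is deleted, each of its vertices has diagonal entry $\xi-1$ in $L$, and the rest of its row or of its column vanishes. The determinant becomes $(\xi-1)^{|C|}\det(\xi I-A_{\setminus C})$, while the factorials in (18) lose the factor $(\xi-1)^{|C|}$. Let $\theta$ be the probability, given $N$, that $e$ and $e'$ lie in the same regenerative cycle. Then (19) reads
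$$m\hat E[n_en_{e'}]-\theta=\frac{2\Phi(\xi)}{\det(\xi I-A)}.$$
The fitted expectation and the determinant are computable by linear algebra. It remains to obtain $\theta$ from $\alpha^*$.

Subdivide each of $e$ and $e'$ by $j$ new states. This maps $\Omega(N)$ bijectively onto the new set of paths. In Example 1 with $g\equiv1$, the quantity $m\alpha^*$ is then a polynomial of degree $p$ in $j$, with leading coefficient $2+(2^p-2)\theta$. So $p+1$ evaluations determine $\theta$. In Example 2, take $j=1$, and let $f$ be $1$ and $-1$ on the two new states and zero elsewhere. Then $\hat\mu=0$ and $t\alpha^*=2(1-\theta)$. $\square$

## 5 TWO EXAMPLES

The first example shows that the exponent in (4) is exact. Let $S=\{v,w\}$, $P_{vw}=1$ and $0<P_{ww}<1$. Let $Y$ count the visits to $w$ in a cycle, and take $h=Y^2$. Equation (16) gives $T(Y^2)=-(Y^2-Y)/m$, and $TY=0$ by symmetry in (2). Since $\bar Y$ is a function of $N$,
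$$\tilde\alpha_r-\alpha^*=(-1/m)^r(\hat\alpha-\alpha^*),\qquad\Delta(\tilde\alpha_r)=m^{-2r}\Delta(\hat\alpha).$$
Equation (8) yields $\alpha^*=[m(2\bar Y^2-\bar Y)+\bar Y]/(m+1)$. As $Y^2$ is not an affine function of the geometric variable $Y$, the delta method gives a nondegenerate normal limit for $\sqrt m(\hat\alpha-\alpha^*)$. Thus $\Delta(\tilde\alpha_r)$ has exact order $m^{-2r-1}$.

The second example shows that the gain over the best choice of $w$ can be arbitrarily large. Take the states $v$ and $(i,\pm1)$ for $1\le i\le n$, where $n\ge2$. A cycle visits $(1,\epsilon_1),\dots,(n,\epsilon_n)$ with independent fair signs and then returns to $v$. Let $g(v)=0$ and $g(i,\epsilon)=\epsilon$, so that
$$h=Y^2=n+2\sum_{i<j}\epsilon_i\epsilon_j.$$

The variance of $h$ is $2n(n-1)$, even when one sign is given. For any $w\ne v$, a cycle misses $w$ with probability $\frac12$, and permuting the $w$-cycles leaves such cycles intact. Conditioning on the indices and values of the other cycles gives
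$$\operatorname{Var}\alpha^w\ge n(n-1)/m.$$

No state is repeated within a cycle, so $Th=0$ and $\tilde\alpha_1=\hat Eh$. The term $\hat E[\epsilon_i\epsilon_{i+1}]$ is the sample mean of that product. The fitted conditional mean of $\epsilon_j$ given $\epsilon_{j-1}$ is an affine function whose coefficients are $O(m^{-1/2})$ in every $L^q$. By induction on $j$, it follows that $\hat E[\epsilon_i\epsilon_j]$ is $O(1/m)$ in every $L^q$ for $j\ge i+2$. The $n-1$ adjacent products are independent fair signs, so
$$\operatorname{Var}\tilde\alpha_1\sim4(n-1)/m.$$
As $m\to\infty$, the estimator (15) therefore has a variance smaller than that of every two-state permuted estimator by a factor of at least $n/4$.
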